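# On Recovering Implicit Subpopulations from a Single ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for implicit subpopulation imbalance try to discover hidden subpopulations from class labels and then rebalance them. We ask how much of this is possible when the features in which the subpopulations are simple are unknown. We consider Gaussian subpopulations with a common covariance, seen through an *arbitrary measurable* feature map. For almost every configuration of means and for all masses, two classes suffice in every dimension: the ROC curve of the Bayes classifier determines the number of subpopulations, their proportions and all their mutual distances. It therefore determines the error of that classifier on each hidden subpopulation. We also find the exact subpopulation-balanced error that can be guaranteed without annotations, and show that post-processing the class probabilities attains it. Finally, a class-probability estimate with error $\varepsilon$ and $n$ unlabeled inputs recover the hidden parameters with error $O(\varepsilon+n^{-1/2})$.

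## 1 Introduction

A classifier trained on balanced classes can still fail on rare subpopulations inside those classes. When subpopulations are annotated, the failure can be measured and corrected (Sagawa et al., 2020). Usually they are not, and one does not know how many there are, how rare they are, or how badly they are served.

Hong et al. (2024) formalize this problem through the subpopulation-balanced error rate. Their method, SHE, chooses a data partition that maximizes interaction information, fits one head per part, and combines the heads by LogSumExp. They prove that the objective is estimated consistently for a fixed partition, and that the combination is balanced if the heads already fit the true subpopulations. This leaves open whether class labels determine those subpopulations at all.

There are two obstacles. First, the feature space is unknown, and a nonlinear map can turn one cluster into many. Second, there may be few classes. Standard results that use labels to undo a general nonlinear map need a number of labels that grows with the latent dimension. With two classes, the only information that no change of representation can alter is the class prior and the optimal ROC curve.

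We show that this curve is enough. Our contributions are as follows.

- We prove that the law of the class probabilities determines a generic latent Gaussian mixture up to isometry (Thm. 3.3). The dimension and the number of subpopulations are unknown and unrestricted, and two classes suffice.
- We determine the best balanced error and the best worst-subpopulation error that an annotation-free learner can guarantee (Thm. 3.4).
- We give an estimator that recovers the subpopulation parameters, estimates the error on each subpopulation, and approaches this optimum. Its constants do not depend on the feature map (Thm. 3.5).

## 2 Related Work

Tab. 1 compares our setting with the closest results.

*Table 1: Guarantees for latent clusters in dimension $m$.*

| Work | Feature map | Labels needed | Clusters per label |
|---|---|---|---|
| Sohoni et al. (2020) | assumed recoverable | coarse classes | several |
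| Khemakhem et al. (2020); Reizinger et al. (2025) | general nonlinear | number grows with $m$ | one |
| Kivva et al. (2022) | piecewise affine decoder | none | several |
| This paper | arbitrary measurable | two, for every $m$ | several, number unknown |

**Implicit Subpopulations.** Many methods infer groups and then rebalance them (Creager et al., 2021; Liu et al., 2021; Hong et al., 2024). Sohoni et al. (2020) bound the worst-subclass risk for Gaussian subclasses, assuming that the latent features can be recovered. Bonnet-Guerrini et al. (2026) recover latent classes from the geometry of classifier outputs, using anchor regions that map to the vertices of a simplex. Our model has no anchors, and its output may be one-dimensional.

**Identifiable Representations.** Without labels or restrictions on the mixing map, latent structure is not identifiable (Hyvärinen & Pajunen, 1999). Khemakhem et al. (2020), Roeder et al. (2021) and Reizinger et al. (2025) use many labels. Kivva et al. (2022) restrict the decoder instead; see also Wu (2026). Kivva et al. allow unequal covariances, need no genericity, and also recover the features. We recover the latent mixture with no regularity assumption on the feature map.

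**ROC Curves and Tails.** The binormal model (Dorfman & Alf, 1969) has one scalar Gaussian per class. Describing an experiment by its posterior law or its Hellinger transform is classical (Blackwell, 1953; Torgersen, 1991), as is identifying mixture components in order of their tails (Teicher, 1963). The nearest-point problem in Def. 3.2 governs the left tail of a lognormal sum (Gulisashvili & Tankov, 2016). Our proof also needs the exponentially small corrections to such tails, and treats them in the spirit of quasi-analytic asymptotics (Ilyashenko, 1991).

## 3 Method

### 3.1 Problem Formulation

The input $X$ takes values in a standard Borel space $\mathcal X$. There are $C\ge2$ classes and $N$ hidden subpopulations. Subpopulation $a$ has mass $p_a>0$ and class $y(a)$, and every class occurs. We observe $X$ and $Y=y(S)$, but not the subpopulation $S$.

A *model* is a law of $(X,S)$ for which some measurable $\psi:\mathcal X\to\mathbb R^m$, $m\ge1$, satisfies

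$$\psi(X)\mid S=a\ \sim\ \mathcal N(\mu_a,I_m),\qquad S\perp X\mid\psi(X).\tag{1}$$

This covers $X=g(Z,U)$, where $Z$ is the Gaussian feature, $U$ is independent nuisance and $g$ is any measurable injection. An unknown common covariance is absorbed into $\psi$, so distances between means are Mahalanobis distances.

The parameter is $\theta=(p_a,\mu_a,y(a))_{a\le N}$. Two parameters are *equivalent* if some bijection of their subpopulations preserves classes, masses and all distances between means.

Let $\Delta_C$ be the probability simplex. The vector of class probabilities is $\eta(x)=\eta_\theta(\psi(x))\in\Delta_C$, where

$$\eta_{\theta,y}(z)\ \propto\sum_{a:\,y(a)=y}\exp\big(\langle\mu_a,z\rangle-|\mu_a|^2/2+\log p_a\big).$$

Each class logit is thus a LogSumExp of linear heads. This is mixture discriminant analysis (Hastie & Tibshirani, 1996) on unknown features.

A randomized classifier $h:\mathcal X\to\Delta_C$ has errors $\mathrm{err}_a(h)=1-\mathbb E[h_{y(a)}(X)\mid S=a]$. Their mean is the subpopulation-balanced error rate (SBER). If an attribute is shared across classes, we count each class–attribute pair as a subpopulation. Our SBER then agrees with that of Hong et al. when classes are balanced within each attribute.

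### 3.2 Motivation

Maximizing interaction information does not by itself identify the subpopulations.

**Proposition 3.1.** *In every model and for every $K$, the maximum of $I(X;Y\mid\nu)-I(X;Y)$ over $K$-valued partitions $\nu=\nu(X,Y)$ is attained by a partition independent of $S$.*

The proof is a one-time pad (Appx. B.1); see Li & El Gamal (2018) for maximal interaction information in general. The proposition concerns the unrestricted objective and does not dispute the experiments with SHE.

A toy example shows where the information lies. Let one class be $\mathcal N(0,I)$, and let the other be $w_1\mathcal N(\mu_1,I)+w_2\mathcal N(\mu_2,I)$ with $|\mu_1|>|\mu_2|$. The law of the likelihood ratio does not depend on the feature map. Its $n$-th moment under the first class is

$$\sum_{k=0}^n\binom nk w_1^{n-k}w_2^k\exp\Big(\tbinom{n-k}2|\mu_1|^2+k(n-k)\langle\mu_1,\mu_2\rangle+\tbinom k2|\mu_2|^2\Big).$$

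As $n\to\infty$, the term $k=0$ reveals $w_1$ and $|\mu_1|$. The exponentially smaller term $k=1$ reveals $\langle\mu_1,\mu_2\rangle$, and the term $k=2$ reveals $|\mu_2|$.

When both classes are mixtures, there is no such finite formula. Several components of the denominator can contribute to the leading term, even for generic means. The main work is to identify that term exactly, so that it can be subtracted.

### 3.3 Identify and Harmonize

**Regular means.** We first specify the exceptional configurations.

**Definition 3.2 (Regularity).** For disjoint nonempty sets $\mathcal A,\mathcal B$ of subpopulations, put
$$\sigma=\max_{a\in\mathcal A}\ \mathrm{dist}\big(\mu_a,\mathrm{conv}\{\mu_b:b\in\mathcal B\}\big).$$
The pair $(\mathcal A,\mathcal B)$ is *simple* if $\sigma>0$ and the following hold.

1. The maximum is attained at a single index $o$. Write $\bar\mu$ for the point of the hull nearest to $\mu_o$, and $v=\mu_o-\bar\mu$.
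2. There is $J\subseteq\mathcal B$ such that $(\mu_b)_{b\in J}$ are affinely independent, $\bar\mu$ is in the relative interior of their simplex, and the *gaps*
$$\lambda_a=\langle v,\mu_o-\mu_a\rangle\quad(a\in\mathcal A\setminus\{o\}),\qquad \lambda_b=\langle v,\bar\mu-\mu_b\rangle\quad(b\in\mathcal B\setminus J)$$
are linearly independent over $\mathbb Q$.

The means are *regular* if their pairwise distances are positive and distinct, and every pair with $\sigma>0$ is simple. A parameter or model is regular if its means are.

**Theorem 3.3.** *For every $N$ and $m$, Lebesgue-almost every configuration of means is regular. If two regular models give the same law of $\eta(X)$, their parameters are equivalent. The models may have different input spaces and feature maps, and their dimensions and numbers of subpopulations are not assumed equal.*

The proof is in Appx. B.2. No condition is placed on the masses, so every imbalance ratio is covered, and no minimum separation is needed.

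For $C=2$, the slopes of the optimal ROC curve are the quantiles of the likelihood ratio under the negative class. Applying the theorem with equal class priors shows that **the ROC curve determines the number of subpopulations in each class, their proportions within the class, and their geometry.**

Some exceptional set is necessary. Splitting every subpopulation in the same way along a new orthogonal direction leaves $\eta$ unchanged. Two classes are also necessary, since any atomless input can be mapped onto any Gaussian mixture.

**Subpopulation-balanced prediction.** Let $G$ be a standard Gaussian vector. For a post-processing $\kappa:\Delta_C\to\Delta_C$,

$$\mathrm{err}_a(\kappa\circ\eta)=e_a(\theta,\kappa):=1-\mathbb E\,\kappa_{y(a)}\big(\eta_\theta(\mu_a+G)\big).\tag{2}$$

By Thm. 3.3, these errors are identified without annotations. In particular, the error of the ordinary Bayes classifier on every hidden subpopulation is identified.

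Let $\Phi$ denote either the mean or the maximum of $N$ numbers, and put $V(\theta)=\inf_\kappa\Phi(e(\theta,\kappa))$.

**Theorem 3.4.** *Fix a regular model, and let $\mathcal M$ be the set of regular models with the same law of $(X,Y)$. Suppose that the conditional laws of $X$ given $\eta(X)$ are atomless, as holds whenever $m\ge C$. Then*
$$\inf_h\ \sup_{P\in\mathcal M}\Phi\big(\mathrm{err}^P(h)\big)=V(\theta).$$
*The lower bound also holds for the expected error of every annotation-free learner, at every sample size. For SBER,*
$$V(\theta)=1-\frac1N\,\mathbb E\max_y\sum_{a:\,y(a)=y}\frac{\Pr(S=a\mid\eta(X))}{p_a},\tag{3}$$
*and predicting the maximizing class attains this value.*

The proof is in Appx. B.3.

**Discussion.** With annotations, the optimal SBER is Eq. (3) with $\Pr(S=a\mid X)$ in place of $\Pr(S=a\mid\eta(X))$. The difference is the exact price of missing annotations in this model, and it vanishes when $\eta_\theta$ is injective. The optimal rule extends post-hoc logit adjustment (Menon et al., 2021), to which it reduces when each class has one subpopulation. Any guarantee better than $V(\theta)$ must use further assumptions, such as a restriction on the feature map.

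### 3.4 Realization

**Moment matching.** Projecting $\psi$ onto an affine subspace containing the means, we may assume $m\le N-1$. A *shape* specifies $m$ and the number of subpopulations in each class. Modulo isometries, it has $D=N-1+Nm-m(m+1)/2$ free parameters.

List the nonconstant monomials on $\Delta_C$, each divided by its degree, as $g_1,g_2,\dots$. Define $\Gamma(\theta)\in\ell_2$ by
$$\Gamma_j(\theta)=2^{-j}\sum_ap_a\,\mathbb E\,g_j\big(\eta_\theta(\mu_a+G)\big).$$
Take any estimate $\hat\eta:\mathcal X\to\Delta_C$ with $\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le\varepsilon$, and $n$ fresh unlabeled inputs $x_i$. For a compact set $\Theta$ of parameters, compute
$$\hat\Gamma_j=\frac{2^{-j}}n\sum_{i=1}^ng_j(\hat\eta(x_i)),\qquad\hat\theta\in\arg\min_{\theta'\in\Theta}\|\Gamma(\theta')-\hat\Gamma\|_2.$$

**Post-processing.** For $\ell\ge1$, let $\mathcal K_\ell$ be the $\ell$-Lipschitz maps $\Delta_C\to\Delta_C$. Choose $\hat\kappa\in\mathcal K_\ell$ to minimize $\Phi(e(\hat\theta,\kappa))$, and output $\hat\kappa\circ\hat\eta$. Write $V_\ell(\theta)=\inf_{\kappa\in\mathcal K_\ell}\Phi(e(\theta,\kappa))$.

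Let $d(\theta,\theta')$ be the minimum of $\max_a(|p_a-p_a'|+|\mu_a-\mu_a'|)$ over isometries and class-preserving relabelings.

**Theorem 3.5.** *For every shape and almost every $\theta$ of that shape, the following hold.*

*(a) Every parameter, regular or not, whose shape has at most $D$ free parameters and which gives the same law of $\eta(X)$ is equivalent to $\theta$.*

*(b) Let $\Theta\ni\theta$ be a compact set of parameters of this shape, and put $\delta=\varepsilon+n^{-1/2}$. There is $c=c(\theta,\Theta)$, independent of $\mathcal X$ and $\psi$, such that, after relabeling,*
$$\mathbb E\,d(\hat\theta,\theta)\le c\delta,\qquad\mathbb E\sup_{\kappa\in\mathcal K_\ell}\max_a\big|e_a(\hat\theta,\kappa)-\mathrm{err}_a(\kappa\circ\hat\eta)\big|\le c\ell\delta,$$
$$\mathbb E\,\Phi\big(\mathrm{err}(\hat\kappa\circ\hat\eta)\big)\le V_\ell(\theta)+c\ell\delta.$$
*Moreover, $V_\ell(\theta)\downarrow V(\theta)$ as $\ell\to\infty$.*

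The proof is in Appx. B.4. The procedure never estimates the features. Taking $\ell=\delta^{-1/2}$ attains the optimum of Thm. 3.4 as $\delta\to0$.

## 4 Conclusion

For generic Gaussian subpopulations with a common covariance, one binary label reveals their number, masses and geometry through any feature map. These quantities determine how each subpopulation is served by a classifier built on the class probabilities. They also give the best rebalancing that can be guaranteed without annotations.

# Appendix

## A Supplementary Facts

**Lyapunov's theorem.** Given finitely many finite atomless measures on a space and an integer $K$, the space has a partition into $K$ parts, each carrying a $1/K$ share of every measure.

**Phragmén–Lindelöf principle.** An entire function of exponential type that is bounded on the two sides of a quadrant is bounded on that quadrant.

**Randomization** (Kallenberg, 2002). For a probability kernel $Q$ into a standard Borel space, there is a measurable $q$ such that $q(t,W)$ has law $Q(t,\cdot)$ when $W$ is uniform on $[0,1]$.

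Below, $\varphi$ is the standard Gaussian density and $f_a(z)=p_a\varphi(z-\mu_a)$.

## B Theoretical Proofs

### B.1 Proof of Prop. 3.1

Since $\nu$ is a function of $(X,Y)$, the objective equals
$$I(Y;\nu\mid X)-I(Y;\nu)=H(\nu\mid X)-I(Y;\nu).$$
For each $x$, let $\nu_0(x,\cdot)$ be the first map from classes to $\mathbb Z_K$, in a fixed order, that maximizes $H(\nu_0(x,Y)\mid X=x)$. No partition has objective larger than $H(\nu_0\mid X)$.

The measures $\Pr(X\in\cdot\,,S=a,\nu_0=j)$ are atomless by Eq. (1). Lyapunov's theorem gives $t:\mathcal X\to\mathbb Z_K$ such that $t(X)$ is uniform and independent of $(S,\nu_0)$. Then $\nu=\nu_0+t(X)$ is independent of $S$, and hence of $Y$. It also satisfies $H(\nu\mid X)=H(\nu_0\mid X)$. □

### B.2 Proof of Thm. 3.3

**Regularity holds almost everywhere.** Vanishing or coinciding distances are proper algebraic conditions. Fix $\mathcal A,\mathcal B$. Given the means in $\mathcal B$, each positive level set of the distance to their hull is the boundary of a convex body, so it is null. Thus, almost everywhere, either $\sigma=0$ or the maximizer $o$ is unique.

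Suppose $\sigma>0$. By Carathéodory's theorem, $\bar\mu$ lies in the relative interior of a simplex indexed by some $J\subseteq\mathcal B$. It is then the orthogonal projection of $\mu_o$ onto the affine hull of that simplex. For each of the finitely many choices of $(o,J)$, define $v$ and the gaps through this projection. Given $\mu_o$ and $(\mu_b)_{b\in J}$ with $v\ne0$, each gap $\lambda_i$ is a nonconstant affine function of $\mu_i$ alone. Each of the countably many nontrivial rational relations therefore holds only on a null set.

**A class with no exponentially small element.** Let $\mathcal Q$ consist of the functions
$$R(s)=s^n\int_0^\infty e^{-st}g(t)\,dt,\qquad s>0,$$
where $n\ge0$ is an integer and $g$ is real-analytic on $(0,\infty)$ and bounded in absolute value by a polynomial. Replacing $g$ by $\int_0^tg$ and $n$ by $n+1$ leaves $R$ unchanged. Hence $\mathcal Q$ is a vector space closed under multiplication by polynomials. Its elements grow at most polynomially as $s\to\infty$.

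**Lemma B.1.** *If $R\in\mathcal Q$ and $R(s)=O(e^{-\gamma s})$ as $s\to\infty$ for some $\gamma>0$, then $R=0$.*

*Proof.* The function $E(s)=\int_0^\gamma e^{s(\gamma-t)}g(t)\,dt$ is entire of exponential type, and is bounded on $\mathrm{Re}\,s\le0$. It is also bounded for real $s\ge1$, because
$$E(s)=e^{\gamma s}s^{-n}R(s)-\int_\gamma^\infty e^{-s(t-\gamma)}g(t)\,dt.$$
By Phragmén–Lindelöf and Liouville, $E$ is constant. Letting $s\to-\infty$ gives $E=0$. Uniqueness of the Laplace transform gives $g=0$ on $(0,\gamma)$, and analyticity gives $g=0$ everywhere. □

**The transform.** Until the last paragraph of this proof, masses are arbitrary positive numbers and need not sum to one. Split the subpopulations into $\mathcal A$ and $\mathcal B$. Put $F_{\mathcal A}=\sum_{a\in\mathcal A}f_a$, define $F_{\mathcal B}$ likewise, and let
$$T(s)=\int F_{\mathcal A}^{1+s}F_{\mathcal B}^{-s}\,dz.$$
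For $a\in\mathcal A$, let $\bar\mu_a$ be the point of $\mathrm{conv}\{\mu_b:b\in\mathcal B\}$ nearest to $\mu_a$, and let $v_a=\mu_a-\bar\mu_a$. Since $\max_b\langle\mu_b,z\rangle\ge\langle\bar\mu_a,z\rangle$, the ratio $f_a/F_{\mathcal B}$ is at most a constant times $e^{\langle v_a,z\rangle}$. Also $F_{\mathcal A}^{1+s}\le|\mathcal A|^s\sum_af_a^{1+s}$. Completing the square gives, for $s\ge1$ and uniformly in $z$,
$$F_{\mathcal A}^{1+s}F_{\mathcal B}^{-s}\le e^{O(s)}\sum_{a\in\mathcal A}e^{s^2|v_a|^2/2}\,\varphi(z-\mu_a-sv_a).\tag{4}$$
In particular, $T(s)\le e^{\sigma^2s^2/2+O(s)}$ for every pair.

Now let the pair be simple, and translate so that $\mu_o=0$. All gaps are positive. Indeed, $\lambda_b\ge0$ by the nearest-point property, and $\lambda_b\neq0$ by rational independence. For $a\ne o$,
$$\sigma^2-\lambda_a=\langle v,\mu_a-\bar\mu\rangle\le\langle v,v_a\rangle<\sigma^2.$$

Let $\mathcal I$ be the set of indices outside $\{o\}\cup J$. Define
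$$L=\sum_{b\in J}f_b/f_o,\qquad M_x(s)=\mathbb E\,L(x+G)^{-s}.$$
Since $|\log L(z)|=O(1+|z|)$, each $M_x$ is entire, and $M_x(0)=1$. We have
$$F_{\mathcal A}^{1+s}F_{\mathcal B}^{-s}=f_oL^{-s}(1+A)^{1+s}(1+B)^{-s},\tag{5}$$
where $A=\sum_{i\in\mathcal I\cap\mathcal A}f_i/f_o$ and $B=\sum_{i\in\mathcal I\cap\mathcal B}f_i/(f_oL)$.

For $k\in\mathbb Z_{\ge0}^{\mathcal I}$, let $\alpha$ and $\beta$ be the sums of its entries in $\mathcal A$ and in $\mathcal B$, and let $x_k=\sum_ik_i\mu_i$. Expand the last two factors of Eq. (5) in powers of the summands of $A$ and $B$. The integral of the $k$-th term is
$$T_k(s)=q_k(s)\,w_k\,M_{x_k}(s+\beta),\tag{6}$$
where, with $(u)_j$ the falling factorial,
$$q_k(s)=\frac{(1+s)_\alpha(-s)_\beta}{\prod_ik_i!},\qquad w_k=p_o\,e^{|x_k|^2/2}\prod_i\Big(\frac{p_i}{p_o}e^{-|\mu_i|^2/2}\Big)^{k_i}.$$
We use this expansion only asymptotically.

**Lemma B.2.** *For a simple pair, there are $\chi_0\in\mathbb R$ and nonzero $R_k\in\mathcal Q$ such that*
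$$T_k(s)=e^{\sigma^2s^2/2-(\chi_0+\lambda\cdot k)s}R_k(s).$$
*For every $\Lambda$ and every sufficiently large $n$, as $s\to\infty$,*
$$T(s)-\sum_{|k|<n}T_k(s)=O\big(e^{\sigma^2s^2/2-\Lambda s}\big).$$

*Proof.* For $b\in J$, the vectors $\mu_b-\bar\mu$ are orthogonal to $v$. Let $\Pi$ be the orthogonal projection onto their span $U$. Since $\bar\mu=-v$,
$$\log L(z)=-\langle v,z\rangle+\chi(\Pi z),\qquad\chi(u)=\log\sum_{b\in J}\frac{p_b}{p_o}e^{\langle\mu_b-\bar\mu,u\rangle-|\mu_b|^2/2}.$$
Because $\bar\mu$ is interior to the simplex, $\chi$ is coercive on $U$ and has positive definite Hessian. Let $u_0$ be its minimizer, $\chi_0=\chi(u_0)$, and $\zeta_x=\chi(\Pi x+\Pi G)-\chi_0\ge0$. The variables $\langle v,G\rangle$ and $\Pi G$ are independent, so for $s>0$,
$$M_x(s)=e^{\sigma^2s^2/2+s(\langle v,x\rangle-\chi_0)}\cdot s\int_0^\infty e^{-st}\Pr(\zeta_x\le t)\,dt.\tag{7}$$

The function $\Pr(\zeta_x\le t)$ is analytic for $t>0$. If $U=\{0\}$, it is constant. Otherwise, for each unit vector $\omega\in U$, the equation $\chi(u_0+r\omega)=\chi_0+t$ has one positive root $r(t,\omega)$. The radial derivative there is positive, so this root is analytic in $(t,\omega)$. The probability is obtained by integrating a Gaussian density in polar coordinates up to radius $r(t,\omega)$, and then over the compact sphere. It is therefore analytic.

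We have $\langle v,\mu_i\rangle=-\lambda_i$ for $i\in\mathcal I\cap\mathcal A$, and $\langle v,\mu_i\rangle=-\sigma^2-\lambda_i$ for $i\in\mathcal I\cap\mathcal B$. Hence $\sigma^2\beta+\langle v,x_k\rangle=-\lambda\cdot k$. Substituting Eq. (7) into Eq. (6) proves the first claim, since the shift by $\beta$ multiplies the integrand by $e^{-\beta t}$.

For the second claim we may assume $\mathcal I\neq\emptyset$, since otherwise $T=T_0$. The gaps are positive, so there are $\rho,\gamma>0$ such that $A,B\le e^{-\gamma s}$ on the ball $\Omega_s=\{|z-sv|\le\rho s\}$ for large $s$. On $\Omega_s$, the Taylor polynomial of $(1+A)^{1+s}(1+B)^{-s}$ of degree $n-1$ has error $O(s^ne^{-n\gamma s})$. This contributes $O(s^ne^{-n\gamma s}T_0(s))$, which is small enough when $n$ is large.

Outside $\Omega_s$, Eq. (4) bounds the integral defining $T$ by $e^{(\sigma^2/2-c)s^2}$ for some $c>0$. Here we use $|v_a|<\sigma$ for $a\ne o$, and a Gaussian tail bound for $a=o$. Finally, $L^{-1}\le e^{\langle v,z\rangle-\chi_0}$, so the integrand of $T_k$ has absolute value at most
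$$e^{\sigma^2s^2/2+O(s)}\varphi\big(z-x_k-(s+\beta)v\big).$$
The same tail bound thus applies to each of the finitely many terms with $|k|<n$. □

**Proposition B.3.** *Let two regular configurations with positive masses be split as $(\mathcal A,\mathcal B)$ and $(\mathcal A',\mathcal B')$. If $\sigma>0$ and $T=T'$ on $(0,\infty)$, some bijection maps $\mathcal A$ to $\mathcal A'$ and $\mathcal B$ to $\mathcal B'$ and preserves masses and distances.*

*Proof.* **Step 1: the expansions agree term by term.** By Lem. B.2,
$$T(s)e^{-\sigma^2s^2/2+\chi_0s}=R_0(s)+O(e^{-\gamma s})$$
for some $\gamma>0$. If $\sigma'<\sigma$, Eq. (4) for $T'$ would make $R_0$ exponentially small, contradicting Lem. B.1. So $\sigma'>0$, the second pair is simple, and by symmetry $\sigma'=\sigma$. Translate both configurations so that $\mu_o=\mu'_{o'}=0$.

The exponents $\chi_0+\lambda\cdot k$ are distinct, and only finitely many lie below any bound. The same holds for the second pair. For $\tau\in\mathbb R$, let $D_\tau\in\mathcal Q$ be the difference between the coefficients of $e^{\sigma^2s^2/2-\tau s}$ in the two expansions, with an absent coefficient counted as zero. If some $D_\tau\ne0$, take the least such $\tau$. Lem. B.2 and $T=T'$ make $D_\tau$ exponentially small, again contradicting Lem. B.1.

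Since every $R_k$ and $R'_k$ is nonzero, the sets of exponents coincide. Thus $\chi_0=\chi_0'$, and the gaps generate the same additive semigroup. By rational independence, the gaps are exactly its nonzero elements that are not sums of two nonzero elements. We may therefore identify $\mathcal I$ with $\mathcal I'$ so that $\lambda_i=\lambda_i'$. Then $T_k=T_k'$ for all $k$ and all $s>0$. These functions are entire, so the equality holds for all complex $s$.

**Step 2: the indices outside $J$.** Write $\mathbf e_i$ for the unit multi-index. From $T_0=p_oM_0$ and $M_0(0)=1$, we get $p_o=p'_{o'}$ and $M_0=M_0'$. Next,
$$T_{\mathbf e_i}(s)=\begin{cases}(1+s)\,p_i\,M_{\mu_i}(s),&i\in\mathcal A,\\-s\,p_i\,M_{\mu_i}(s+1),&i\in\mathcal B.\end{cases}$$
The sign for $s>0$ determines the side to which $i$ belongs. Hence $q_k=q_k'$ for all $k$, with the same $\beta$. Dividing Eq. (6) by $q_k$ and evaluating at $s=-\beta$ gives $w_k=w_k'$. Since
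$$w_{\mathbf e_i}=p_i,\qquad w_{\mathbf e_i+\mathbf e_j}=\frac{p_ip_j}{p_o}\,e^{\langle\mu_i,\mu_j\rangle},$$
including for $i=j$, we obtain for all $i,j\in\mathcal I$ that
$$p_i=p_i',\qquad\langle\mu_i,\mu_j\rangle=\langle\mu_i',\mu_j'\rangle,\qquad M_{\mu_i}=M'_{\mu_i'}.$$

**Step 3: the case $|\mathcal B|=|\mathcal B'|=1$.** Here $J=\{b\}$, $|\mu_b|=\sigma$, and
$$\log M_x(s)=\sigma^2s^2/2-s\big(\log(p_b/p_o)-\sigma^2/2+\langle\mu_b,x\rangle\big).$$
So $M_0$ determines $p_b$, and $M_{\mu_i}$ determines $\langle\mu_b,\mu_i\rangle$. All masses and inner products agree, which proves the proposition in this case.

**Step 4: the general case.** We have
$$M_x(-1-s)=\int\Big(\sum_{b\in J}\frac{p_b}{p_o}e^{\langle\mu_b,x\rangle}\varphi(z-\mu_b)\Big)^{1+s}\varphi(z)^{-s}\,dz.$$
This is the transform of the reversed pair $(J,\{o\})$, with masses $p_be^{\langle\mu_b,x\rangle}/p_o$ on $J$ and mass $1$ at $o$. Subsets of a regular configuration are regular, so the case proved in Step 3 applies.

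Applied to $M_0=M_0'$, it gives a bijection $J\to J'$ preserving masses and all distances in $J\cup\{o\}$. Applied to $M_{\mu_i}=M'_{\mu_i'}$, it gives the same bijection, because the norms $|\mu_b|$ are distinct. Equality of the modified masses then gives $\langle\mu_b,\mu_i\rangle=\langle\mu_b',\mu_i'\rangle$. The full Gram matrices agree. □

**Completion of the proof.** Fix a class $y$, and split the subpopulations into that class and the rest. The two convex hulls differ, since the means are distinct. So one of the two orders $(\mathcal A,\mathcal B)$ has $\sigma>0$. Its transform is
$$\mathbb E\big[\eta_y^{1+s}(1-\eta_y)^{-s}\big]\quad\text{or}\quad\mathbb E\big[(1-\eta_y)^{1+s}\eta_y^{-s}\big],$$
which depends only on the law of $\eta(X)$. Prop. B.3 gives a bijection $\pi_y$ between all subpopulations of the two models that preserves masses, distances and membership in class $y$.

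If $C=2$, we are done. Otherwise $N\ge3$. Since all pairwise distances are distinct, there is at most one distance-preserving bijection. All $\pi_y$ therefore coincide, and this bijection preserves every class. □

### B.3 Proof of Thm. 3.4

Write $Z=\psi(X)$. If $m\ge C$, the analytic map $\eta_\theta$ has constant rank less than $m$ outside a closed null set. In local coordinates it is a projection with fibers of positive dimension. The conditional laws of $Z$ given $\eta(X)$ are then atomless, and so are those of $X$.

**Upper bound.** By Thm. 3.3 and Eq. (2), the classifier $\kappa\circ\eta$ has error vector $e(\theta,\kappa)$, up to relabeling, in every model of $\mathcal M$.

**Lower bound.** We rearrange the features within level sets of $\eta$, in the manner of Hyvärinen & Pajunen (1999). Embed $\mathcal X$ in $[0,1]$, and let $W(X)$ be the conditional distribution function of $X$ given $\eta(X)$, evaluated at $X$. By atomlessness, $W(X)$ is uniform and independent of $\eta(X)$. Let $q$ represent the conditional law of $Z$ given $\eta(X)$, as in Appx. A. For $u\in[0,1]$, put
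$$\psi_u(x)=q\big(\eta(x),\,W(x)+u\bmod1\big).$$
Then $(\eta(X),\psi_u(X))$ has the law of $(\eta(X),Z)$. In particular, $\eta_\theta(\psi_u(X))=\eta(X)$ almost surely.

Let $r_a=f_a/\sum_bf_b$. Define $P_u$ by keeping the law of $X$ and drawing $S$ from $r(\psi_u(X))$. It satisfies Eq. (1) with parameter $\theta$ and has the original law of $(X,Y)$, so $P_u\in\mathcal M$. Moreover,
$$\int_0^1r_a(\psi_u(X))\,du=\mathbb E[r_a(Z)\mid\eta(X)]=\Pr(S=a\mid\eta(X)).$$
For any classifier $h$, define $\kappa_h$ by $\kappa_h(\eta(X))=\mathbb E[h(X)\mid\eta(X)]$. Then
$$\int_0^1\mathrm{err}^{P_u}_a(h)\,du=1-\frac1{p_a}\mathbb E\big[h_{y(a)}(X)\Pr(S=a\mid\eta(X))\big]=e_a(\theta,\kappa_h).\tag{8}$$
Convexity of $\Phi$ gives $\int_0^1\Phi(\mathrm{err}^{P_u}(h))\,du\ge V(\theta)$. The output of an annotation-free learner has the same law under every $P_u$, so the bound also holds in expectation over that output.

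Finally, take $h=\kappa\circ\eta$ in Eq. (8), average over $a$, and optimize $\kappa$ pointwise. This gives Eq. (3) and the stated rule. □

### B.4 Proof of Thm. 3.5

Put parameters in the normal form $\mu_1=0$, with $\mu_{i+1}$ supported on the first $i$ coordinates for $1\le i\le m$. Normal forms make up an open set $\mathcal P\subset\mathbb R^D$. By the QR decomposition, every parameter is isometric to a normal form, and an isometry-invariant set is null exactly when its normal forms are null in $\mathcal P$.

Let $\mathcal P_0\subset\mathcal P$ be the open set of full measure on which any $m+1$ means are affinely independent. Each of its points has finitely many equivalent normal forms.

Two observations will be used repeatedly. First, $\Gamma(\theta)$ determines the law of $\eta(X)$, since polynomials are dense in $C(\Delta_C)$. Second, softmax is Lipschitz, so on compact parameter sets
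$$\mathbb E\big\|\eta_\theta(\mu_a+G)-\eta_{\theta'}(\mu_a'+G)\big\|_1\le c\,|\theta-\theta'|.\tag{9}$$
Each $g_j$ is bounded by $1$ and $1$-Lipschitz in $\ell_1$, so $\Gamma$ is locally Lipschitz.

**Lemma B.4.** *Each $\Gamma_j$ is real-analytic on $\mathcal P_0$.*

*Proof.* Near a point $\theta\in\mathcal P_0$, the convex hull of the means is a simplicial polytope with a fixed face lattice. For each proper face $F$, let $n_F$ be the sum of the outer unit normals of the facets containing $F$. This vector is analytic in the parameter and lies in the relative interior of the normal cone of $F$.

The cones spanned by $n_{F_0},\dots,n_{F_{m-1}}$, over complete flags $F_0\subset\dots\subset F_{m-1}$, form a barycentric subdivision of the normal fan. They partition $\mathbb R^m$ up to a null set. It suffices to treat the integral of $g_j(\eta_\theta)\sum_af_a$ over one cone.

Write $z=\sum_it_in_{F_i}$ with $t_i\ge0$, and let $F_0=\{\mu_{a_0}\}$. Then
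$$f_a/f_{a_0}=b_a\exp\Big(-\sum_i\gamma_{ai}t_i\Big),$$
where $b_a>0$ and $\gamma_{ai}$ are analytic in the parameter. Each $\gamma_{ai}$ vanishes identically if $\mu_a$ is a vertex of $F_i$, and is positive otherwise.

For complex parameters sufficiently close to $\theta$, these ratios are therefore arbitrarily close to their values at $\theta$, uniformly in $t\ge0$. Their sum has modulus at least $1/2$, so the class probabilities are holomorphic in the parameter and uniformly bounded. The density and the Jacobian are also holomorphic, and their product is bounded by $ce^{-c'|t|^2}$ with $c'>0$. The integral is thus holomorphic. □

**Local stability.** On a connected component of $\mathcal P_0$, let $r$ be the maximal rank of the differentials $d\Gamma_j$. Suppose $r<D$. Near a point of rank $r$, choose a coordinate box whose first $r$ coordinates are among the $\Gamma_j$. Then $\Gamma$ is independent of the remaining coordinates. By Fubini's theorem, some fiber contains uncountably many regular parameters. This contradicts Thm. 3.3.

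Hence $r=D$. By Lem. B.4, some $D$ coordinates of $\Gamma$ have nonzero Jacobian almost everywhere on the component. Almost every point of $\mathcal P$ therefore has a neighborhood on which $\Gamma$ is bi-Lipschitz.

**Part (a).** Finitely many shapes have at most $D$ free parameters. In each of them, the irregular normal forms are null. Since $\Gamma$ is locally Lipschitz, the union of their images has zero $D$-dimensional Hausdorff measure. Its preimage is null in each of countably many neighborhoods from the previous step.

Thus, for almost every $\theta$, all parameters of these shapes with the same value of $\Gamma$ are regular. By Thm. 3.3, they are equivalent to $\theta$.

**Part (b).** Fix $\theta$ satisfying (a) and local stability. We claim that
$$d(\theta',\theta)\le c\,\|\Gamma(\theta')-\Gamma(\theta)\|_2\qquad\text{for all }\theta'\in\Theta.\tag{10}$$
Otherwise, some sequence $\theta_i\in\Theta$ has $\|\Gamma(\theta_i)-\Gamma(\theta)\|_2/d(\theta_i,\theta)\to0$. A subsequence converges, and its limit is equivalent to $\theta$ by (a). After relabeling and applying isometries, its normal forms converge to that of $\theta$. This contradicts local stability.

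The bounds on $g_j$ give
$$\mathbb E\|\hat\Gamma-\Gamma(\theta)\|_2\le\sum_j2^{-j}(\varepsilon+n^{-1/2})=\delta.$$
The choice of $\hat\theta$ and Eq. (10) now give $\mathbb E\,d(\hat\theta,\theta)\le2c\delta$.

For $\kappa\in\mathcal K_\ell$, conditioning on $S=a$ and using Eq. (9) give, respectively,
$$|\mathrm{err}_a(\kappa\circ\hat\eta)-e_a(\theta,\kappa)|\le\ell\varepsilon/p_a,\qquad|e_a(\hat\theta,\kappa)-e_a(\theta,\kappa)|\le c\ell\,d(\hat\theta,\theta).$$
These prove the second bound. The third follows from the same inequalities and the choice of $\hat\kappa$, because $\Phi$ is $1$-Lipschitz in the maximum norm.

Finally, Lipschitz maps into $\Delta_C$ are dense among measurable maps into $\Delta_C$, in $L^1$ of the law of $\eta(X)$. Each $e_a(\theta,\cdot)$ is continuous in that norm, so $V_\ell(\theta)\downarrow V(\theta)$. □

## C Limitations and Future Explorations

The results assume Gaussian features with a common covariance. Unequal covariances remain open, as do exactly symmetric configurations such as a regular simplex of means.

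The constant in Thm. 3.5 is not explicit and may be very large when there are many subpopulations. Part (b) takes the shape as given, although Thm. 3.3 and part (a) identify it. Moment matching is nonconvex, and we claim neither computational efficiency nor empirical performance.

The lower bound in Thm. 3.4 ranges over all measurable feature maps. How much of the price of missing annotations can be removed by restricting the feature map, or by annotating a few examples, is left open.
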